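# Partition Invariance under Simultaneous Matrix Changes: A Criterion for Split Spaces and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenberg characterized when the optimal partition of a linear program survives a small rank-one change of the constraint matrix, and gave a formula for an interior solution, under a range assumption on the change. We remove that assumption and replace the single direction by a linear space of changes. Suppose the space is *split*, a property of every space spanned by rank-one matrices and of some spaces that contain none. Then the partition survives all small changes in the space exactly when some interior solution lies in a pair of subspaces found by linear algebra. In that case one generalized inverse gives an interior solution for all these changes.

For changes assembled from independent blocks of a fixed type, splitness is the exact limit of this result. Every type that is not split admits a linear program whose partition is invariant although no interior solution varies continuously. For rational data and a fixed type, invariance is decidable in polynomial time if the type is split over the rationals, and deciding it is coNP-hard otherwise.

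**Keywords:** linear programming, sensitivity analysis, optimal partition, interior solution, matrix spaces, computational complexity.

## 1 Introduction

We work with the dual pair

$$\min\{cx : x \ge 0,\ Ax \ge b\}, \qquad \max\{yb : y \ge 0,\ yA \le c\},$$

in which $A$ is $m\times n$, the vectors $x$ and $b$ are columns, and $y$ and $c$ are rows. Both programs are assumed feasible. Given a linear space $\mathcal L$ of $m\times n$ matrices, we ask whether the optimal partition stays the same when $A$ is replaced by $A+\Delta A$, for every sufficiently small $\Delta A\in\mathcal L$.

The starting point is Theorem 5 of Greenberg [7]. It settles the question along one rank-one direction that satisfies a range assumption, and it expresses an interior solution through a generalized inverse. Ghaffari-Hadigheh and Mehanfar [5, 12] study one direction of any rank by following the Moore–Penrose solution. Hladík [8] allows many parameters, but only in $b$ and $c$. Lewis [10] allows many independent blocks of matrix changes, and measures the distance from a surjective conic system to one that is not surjective. The systems that describe a degenerate partition need not be surjective to begin with.

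On the computational side, Bresler, Guo and Polyanskiy [4] consider linear inequalities with polynomial coefficients. They show that local feasibility is decidable in polynomial time for one parameter and is NP-hard for two or more. Boveroux et al. [3] prove that optimizing the value over an interval of one matrix parameter is NP-hard.

We allow any number of parameters and assume nothing about the rank of $A$ or the uniqueness of solutions. The results are as follows.

- For a split space $\mathcal L$, Theorem 2 gives a necessary and sufficient condition for invariance and an explicit interior solution. Its one-parameter case is Greenberg's criterion with the range assumption removed.
- For changes built from independent blocks of one type, Theorem 3 shows that this conclusion holds for all linear programs if, and only if, the type is split.
- For rational data and a fixed type, Theorem 4 shows that the same property separates polynomial time from coNP-hardness.

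These results do not follow by testing directions one at a time. In Example 3 the partition is invariant near the origin on every line of $\mathcal L$, but in no neighborhood of the origin.

The subspaces in our criterion are limits of Wong sequences [15], close relatives of the controlled invariant subspaces of Basile and Marro [2]. Ivanyos, Karpinski, Qiao and Santha [9] extended these sequences to matrix spaces in order to maximize rank. The special role of rank-one generators in that problem goes back to Lovász [11]. To our knowledge, the split property and its equivalence with the validity of the criterion are new.

Section 2 fixes notation, and Section 3 introduces split spaces. Section 4 proves the criterion, Section 5 the converse, and Section 6 the complexity dichotomy. Section 7 works through two examples.

## 2 Technical Background

An *interior solution* is a strictly complementary optimal pair. One exists [6], and its supports define the *optimal partition*. Column $j$ is *active* if $x_j>0$ in an interior solution, and row $i$ is *active* if $y_i>0$. With the active rows and columns listed first, we use the notation of [7]:

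$$A=\begin{bmatrix}B&N\\B^*&N^*\end{bmatrix},\qquad b=\begin{pmatrix}b_N\\ b_B\end{pmatrix},\qquad c=(c_B\ \ c_N).$$

The *active submatrix* $B$ is $m'\times n'$, and the active parts of $x$ and $y$ are $x_B$ and $y_N$. The program with matrix $A+\Delta A$ has an optimal solution and the same partition exactly when both of the following systems are solvable:

$$(B+\Delta B)x_B=b_N,\qquad (B^*+\Delta B^*)x_B>b_B,\qquad x_B>0, \tag{1}$$

$$y_N(B+\Delta B)=c_B,\qquad y_N(N+\Delta N)<c_N,\qquad y_N>0. \tag{2}$$

Their solutions, padded with zeros, are then the interior solutions.

A *generalized inverse* is a matrix $B^+$ with $BB^+B=B$. Let $\Delta A=\theta\,p\otimes q$, where $p$ is a column and $q$ a row, with active parts $p_N$ and $q_B$. Theorem 5 of [7] assumes, after rearranging its equation (9), that

$$(I-BB^+)\,p_N\otimes q_B\,(I-B^+B)=0. \tag{3}$$

It concludes that the partition is invariant on some interval $[0,\theta^*)$ if, and only if,

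$$(I-BB^+)\,p_N\otimes q_B\,B^+b_N=0\quad\text{and}\quad c_BB^+p_N\otimes q_B\,(I-B^+B)=0. \tag{4}$$

The primal solution it gives is $(I+B^+\Delta B)^{-1}x^0_B$, where $x^0$ is an interior solution for $\theta=0$. No such formula can cover all directions of rank two.

**Example 1** Consider $\min\{w_2:\ \theta w_1+w_2=1,\ \theta w_2=0\}$ with $w$ free. Write each equation as two inequalities and each variable as a difference of non-negative variables. The primal equations and the dual equations, $\theta v_1=0$ and $v_1+\theta v_2=1$, are solvable for every $\theta$. Hence all rows and columns are always active. Yet the optimal value is $1$ at $\theta=0$ and $0$ elsewhere.

Throughout, $\mathbb F$ is either $\mathbb R$ or $\mathbb Q$, and is the field of the data. The entries of $A,b,c$ lie in $\mathbb F$, and a *space* is the real span of finitely many matrices over $\mathbb F$. Changes and solutions are always real. The choice $\mathbb F=\mathbb Q$ is needed only in Section 6.

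Given a space $\mathcal S$, we say $\mathcal L$ has *type* $\mathcal S$, with $K$ *blocks*, if

$$\mathcal L=\Big\{\sum_{k=1}^K P_k\Theta_kQ_k:\ \Theta_1,\dots,\Theta_K\in\mathcal S\Big\} \tag{5}$$

for fixed matrices $P_k,Q_k$ over $\mathbb F$. The type $\mathcal S=\mathbb R^{1\times1}$ gives the changes $\sum_k\theta_k\,p_k\otimes q_k$. A linear surjection is open, so quantifying over all small $\Delta A\in\mathcal L$ is the same as quantifying over all small $\Theta_1,\dots,\Theta_K$.

We use two standard facts.

**Stiemke's theorem** (see [14]). A matrix $M$ has no null vector $u>0$ if, and only if, some row vector $v$ satisfies $vM\ge0$ and $vM\ne0$. We call such a $v$ a *certificate*. If $M$ is over $\mathbb F$, then $v$ can be chosen over $\mathbb F$.

**Stability of surjections.** Let $\Phi_t$ be linear maps between finite-dimensional spaces, continuous in $t$, with $\Phi_0$ onto. If $g(t)\to0$ as $t\to0$, then for small $t$ the equation $\Phi_t(\Delta)=g(t)$ has solutions $\Delta(t)\to0$. Indeed, take $\Delta(t)=R(\Phi_tR)^{-1}g(t)$, where $R$ is a right inverse of $\Phi_0$.

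## 3 Split Spaces

Let $v^1,\dots,v^h$ be row vectors and $u^1,\dots,u^h$ column vectors, all over $\mathbb F$. Suppose that

$$v^i\Delta u^j=0\ \ (i<j)\qquad\text{and}\qquad \sum_{i=1}^h v^i\Delta u^i=0\qquad\text{for all }\Delta\in\mathcal L. \tag{6}$$

We call $\mathcal L$ **split** (over $\mathbb F$) if, for every $h$ and all such vectors, $v^i\Delta u^i=0$ for every $i$ and every $\Delta\in\mathcal L$. In words, if the matrices $(v^i\Delta u^j)$ are all lower triangular with trace zero, then their diagonals vanish. The property does not involve $A$, $b$ or $c$.

A space is *transitive* (see [1]) if $v\mathcal Lu=\{0\}$ implies $v=0$ or $u=0$.

**Lemma 1** *Transitive spaces are split. If $\mathcal L$ and $\mathcal L'$ are split, so are $\mathcal L+\mathcal L'$, the transposed space $\mathcal L^T$, and $P\mathcal LQ$ for all $P,Q$ over $\mathbb F$. In particular, every space of a split type is split.*

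Proof: Suppose $\mathcal L$ is transitive and (6) holds. If the diagonal functionals with indices $i<j$ were both nonzero, then $v^i\neq0$ and $u^j\ne0$, contradicting $v^i\mathcal Lu^j=\{0\}$. So at most one is nonzero, and the trace condition makes that one vanish too.

For a sum, apply the definition to each summand. For $P\mathcal LQ$, apply it to the vectors $v^iP$ and $Qu^j$. For $\mathcal L^T$, transpose the vectors, exchange the two lists, and reverse their order. □

Since $\mathbb R^{1\times1}$ is transitive, every space spanned by rank-one matrices is split. This covers independent changes in any set of coefficients, rows or columns, and arbitrary symmetric changes of a square block. The space

$$\mathcal C=\left\{\begin{pmatrix}\theta_1&-\theta_2\\ \theta_2&\theta_1\end{pmatrix}:\theta\in\mathbb R^2\right\},$$

which represents an uncertain complex coefficient, is also transitive. It is therefore split, although it has no member of rank one.

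In contrast, the line spanned by a matrix $E$ of rank at least two is never split, because we can choose vectors with $(v^iEu^j)=\operatorname{diag}(1,-1)$. Thus a subspace of a split space need not be split.

The next lemma is the only place where the proof of the criterion uses the definition.

**Lemma 2** *Let $\mathcal L$ be split and let $v^1,\dots,v^h$ be row vectors over $\mathbb F$. Put $U_0=\{0\}$ and $U_i=U_{i-1}+v^i\mathcal L$, and let $r^i\in U_{i-1}$ for $i=1,\dots,h$. Then for small $t>0$ there is $\Delta(t)\in\mathcal L$, with $\Delta(t)\to0$, such that*

$$\Big(\sum_i t^iv^i\Big)\Delta(t)=\sum_i t^ir^i. \tag{7}$$

Proof: Choose subspaces $C_j$ defined over $\mathbb F$ with $U_j=U_{j-1}\oplus C_j$. Let $\pi_j$ be the projection of $U_h=C_1\oplus\dots\oplus C_h$ onto $C_j$.

Both sides of (7) lie in $U_h$. Also $\pi_j(v^i\Delta)=0$ for $i<j$, and $\pi_j(r^i)=0$ for $i\le j$. Applying $\pi_j$ and dividing by $t^j$, we see that (7) is equivalent to

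$$\pi_j(v^j\Delta)+\sum_{i>j}t^{i-j}\pi_j(v^i\Delta)=\sum_{i>j}t^{i-j}\pi_j(r^i),\qquad j=1,\dots,h.$$

The right sides tend to zero. By stability of surjections, it suffices to show that $\Delta\mapsto(\pi_j(v^j\Delta))_j$ maps $\mathcal L$ onto $C_1\times\dots\times C_h$.

Suppose it does not. Then there are linear functionals $\phi_j$ on $C_j$, defined over $\mathbb F$ and not all zero, with $\sum_j\phi_j(\pi_j(v^j\Delta))=0$ on $\mathcal L$. Choose columns $u^j$ over $\mathbb F$ such that $wu^j=\phi_j(\pi_j(w))$ for all $w\in U_h$. These vectors satisfy (6), so $v^j\mathcal Lu^j=\{0\}$ for every $j$. Since $\pi_j(v^j\mathcal L)=C_j$, every $\phi_j$ is zero, a contradiction. □

**Theorem 1** *Let $M$ be a matrix over $\mathbb F$ and let $\mathcal L$ be split. Suppose $M+\Delta$ has a positive null vector for every sufficiently small $\Delta\in\mathcal L$. Then some subspace $X$ contains a positive null vector of $M$ and satisfies $\Delta X\subseteq MX$ for all $\Delta\in\mathcal L$.*

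Proof: Start with $U_0=\{0\}$. As long as possible, choose $v^i$ over $\mathbb F$ with

$$v^iM\in U_{i-1}\qquad\text{and}\qquad v^i\mathcal L\not\subseteq U_{i-1},$$

and put $U_i=U_{i-1}+v^i\mathcal L$. The dimension increases at each step, so the process stops at some $U_h$, with $h\geq 0$. The subspace $\{v:vM\in U_h\}$ has a basis over $\mathbb F$. Hence $vM\in U_h$ implies $v\mathcal L\subseteq U_h$ for every real $v$.

Let $X$ consist of the columns annihilated by $U_h$. If $v$ annihilates $MX$, then $vM\in U_h$, so $v$ annihilates $\Delta X$ for all $\Delta\in\mathcal L$. This proves $\Delta X\subseteq MX$.

Suppose $X$ contains no positive null vector of $M$. Apply Stiemke's theorem to $M$ stacked on a basis of $U_h$. It gives $v^{h+1}$ over $\mathbb F$ and $r^{h+1}\in U_h$ such that

$$g=v^{h+1}M+r^{h+1}\ge0,\qquad g\ne0.$$

Put $r^i=-v^iM\in U_{i-1}$ for $i\le h$. Lemma 2, applied to $v^1,\dots,v^{h+1}$, gives $\Delta(t)\to0$ with

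$$\Big(\sum_{i=1}^{h+1}t^iv^i\Big)\big(M+\Delta(t)\big)=\sum_{i=1}^{h+1}t^i(v^iM+r^i)=t^{h+1}g.$$

Thus $M+\Delta(t)$ has a certificate for every small $t>0$, contrary to the hypothesis. □

## 4 Partition Invariance

We return to the linear program. For any space $\mathcal L$ of changes, define $\mathcal X_0=\mathbb R^{n'}$ (columns), $\mathcal Y_0=\mathbb R^{m'}$ (rows), and

$$\begin{aligned}
\mathcal X_{i+1}&=\{u:\ \Delta B\,u\in B\mathcal X_i\ \text{ for all }\Delta A\in\mathcal L\},\\
\mathcal Y_{i+1}&=\{v:\ v\,\Delta B\in \mathcal Y_iB\ \text{ for all }\Delta A\in\mathcal L\}.
\end{aligned} \tag{8}$$

By induction both sequences decrease, so they become constant within $n'$ and $m'$ steps, respectively. Their limits $\mathcal X$ and $\mathcal Y$ satisfy

$$\Delta B\,\mathcal X\subseteq B\mathcal X,\qquad \mathcal Y\,\Delta B\subseteq\mathcal YB\qquad\text{for all }\Delta A\in\mathcal L. \tag{9}$$

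Again by induction, any subspace with the first property lies in every $\mathcal X_i$, and any subspace with the second lies in every $\mathcal Y_i$. So $\mathcal X$ and $\mathcal Y$ are the largest subspaces satisfying (9). One generalized inverse can be adapted to both.

**Lemma 3** *There is a generalized inverse $B^+$ with $B^+B\mathcal X\subseteq\mathcal X$ and $\mathcal YBB^+\subseteq\mathcal Y$.*

Proof: Let $R$ be the range of $B$. Choose a linear map $\sigma:R\to\mathbb R^{n'}$ such that $B\sigma$ is the identity and $\sigma(B\mathcal X)\subseteq\mathcal X$. To do so, lift a basis of $B\mathcal X$ to $\mathcal X$, extend it to a basis of $R$, and lift the remaining vectors arbitrarily.

Let $Z$ consist of the columns annihilated by $\mathcal Y$, and write $Z=(Z\cap R)\oplus Z'$. Let $\Pi$ be a projection onto $R$ whose kernel contains $Z'$. Then $\Pi Z\subseteq Z$, so $\mathcal Y\Pi\subseteq\mathcal Y$. The matrix $B^+=\sigma\Pi$ satisfies $BB^+=\Pi$ and $B^+B=\sigma B$, which gives all the required properties. □

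We can now state the main result.

**Theorem 2** *Let $\mathcal L$ be a split space, and choose $B^+$ as in Lemma 3. The following are equivalent.*

*(a) The optimal partition is invariant for all sufficiently small $\Delta A\in\mathcal L$.*

*(b) The unperturbed program has an interior solution $(x^0,y^0)$ with $x^0_B\in\mathcal X$ and $y^0_N\in\mathcal Y$.*

*(c) For some interior solution $(x^0,y^0)$, the vectors*

$$x_B=(I+B^+\Delta B)^{-1}x^0_B,\qquad y_N=y^0_N(I+\Delta B\,B^+)^{-1} \tag{10}$$

*solve (1) and (2) for all sufficiently small $\Delta A\in\mathcal L$.*

*(d) Systems (1) and (2) have solutions, defined for all sufficiently small $\Delta A\in\mathcal L$, that are continuous at $\Delta A=0$.*

*Any solution satisfying (b) can be used in (10). The implications (b) ⇒ (c) ⇒ (d) ⇒ (a) hold for every space, split or not.*

Proof: Assume (b), and take $\Delta A$ small enough that the inverses in (10) exist. By (9) and Lemma 3, $B^+\Delta B$ maps $\mathcal X$ into itself. Therefore $x_B\in\mathcal X$, so $\Delta B\,x_B$ lies in the range of $B$ and is fixed by $BB^+$. It follows that

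$$(B+\Delta B)x_B=B(I+B^+\Delta B)x_B=Bx^0_B=b_N.$$

Likewise $\mathcal Y\Delta B\,B^+\subseteq\mathcal Y$. So $y_N\in\mathcal Y$, the row $y_N\Delta B$ is fixed by $B^+B$, and

$$y_N(B+\Delta B)=y_N(I+\Delta B\,B^+)B=y^0_NB=c_B.$$

The strict inequalities hold near $\Delta A=0$ by continuity. This proves (c). The implications (c) ⇒ (d) ⇒ (a) are immediate.

Now assume (a). Put

$$M=\begin{bmatrix}B&-b_N&0\\B^*&-b_B&-I\end{bmatrix},\qquad \Delta=\begin{bmatrix}\Delta B&0&0\\ \Delta B^*&0&0\end{bmatrix}.$$

System (1) is solvable exactly when $M+\Delta$ has a positive null vector. The matrices $\Delta$ form a split space by Lemma 1. Theorem 1 gives a subspace $X$ with $\Delta X\subseteq MX$ that contains a positive null vector of $M$. Scale that vector to the form $(x^0_B,1,s^0)$. Then $x^0_B$ solves (1) for $\Delta A=0$.

Let $X'$ be the projection of $X$ onto the first $n'$ coordinates, so that $x^0_B\in X'$. For $u\in X'$ and $\Delta A\in\mathcal L$, the first block row of $\Delta X\subseteq MX$ gives $(u',t',s')\in X$ with

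$$\Delta B\,u=Bu'-t'b_N=B(u'-t'x^0_B)\in BX'.$$

By maximality, $X'\subseteq\mathcal X$, and hence $x^0_B\in\mathcal X$.

For the dual, use

$$M=\begin{bmatrix}B^T&-c_B^T&0\\N^T&-c_N^T&I\end{bmatrix},\qquad \Delta=\begin{bmatrix}\Delta B^T&0&0\\ \Delta N^T&0&0\end{bmatrix}.$$

These changes form a split space because $\mathcal L^T$ is split. The same argument gives $y^0_N\in\mathcal Y$ solving (2) for $\Delta A=0$. This proves (b). □

Suppose $\mathcal L$ is spanned by matrices $p_k\otimes q_k$, with active parts $p_{kN}$ and $q_{kB}$. Then (8) becomes

$$\begin{aligned}
\mathcal X_{i+1}&=\{u:\ q_{kB}u=0\text{ for each }k\text{ with }p_{kN}\notin B\mathcal X_i\},\\
\mathcal Y_{i+1}&=\{v:\ vp_{kN}=0\text{ for each }k\text{ with }q_{kB}\notin \mathcal Y_iB\}.
\end{aligned} \tag{11}$$

If the active columns cannot compensate for a change, the solution must be chosen so that the change has no effect on it. That requirement may leave other changes without compensation, which is why the test is repeated.

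**Corollary 2.1** *For any $p$ and $q$, the partition is invariant for $A+\theta\,p\otimes q$ on some interval $[0,\theta^*)$ if, and only if, both of the following hold:*

1. *$p_N$ is in the range of $B$, or some interior solution has $qx^0=0$;*
2. *$q_B$ is in the row space of $B$, or some interior solution has $y^0p=0$.*

*In that case it is also invariant for small negative $\theta$.*

Proof: By (11), the two conditions together are statement (b), so they are sufficient. Conversely, suppose (1) holds for one $\theta\ne0$ and $p_N$ is not in the range of $B$. Since $b_N$ is in that range, the equation $Bx_B+\theta p_N(q_Bx_B)=b_N$ forces $q_Bx_B=0$. Then $x_B$ also solves (1) at $\theta=0$. The dual argument is the same. □

Assumption (3) says that $p_N$ is in the range of $B$ or $q_B$ is in its row space. In the first case $y^0p=c_BB^+p_N$ for every interior solution, and in the second $qx^0=q_BB^+b_N$. So under (3), Corollary 2.1 reduces to (4).

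Corollary 6.1 of [7] shows that a unique primal-dual solution is sufficient for invariance. The next result gives the exact condition for any prescribed set of coefficients.

**Corollary 2.2** *Let $S$ be a set of positions in $A$. The partition is invariant under all small changes supported on $S$ if, and only if, for every $(i,j)\in S$ in the active submatrix, $x_j$ and $y_i$ are each constant over the optimal solutions.*

Proof: Use (11) with unit vectors. If the unit column $e_i$ is in the range of $B$ for every active $(i,j)\in S$, then $\mathcal X=\mathbb R^{n'}$. Otherwise some coordinate vanishes on $\mathcal X$, and (b) fails.

The dual optimal face has affine hull $\{y_N:y_NB=c_B\}$, because an interior solution satisfies its other constraints strictly. So $y_i$ is constant on that face exactly when $e_i$ is in the range of $B$. The argument for $\mathcal Y$ and $x_j$ is symmetric. □

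Finally, the jump in Example 1 cannot occur in a split space.

**Corollary 2.3** *If $\mathcal L$ is split over $\mathbb R$, the optimal value is real analytic on every relatively open subset of $A+\mathcal L$ on which an optimal solution exists and the partition is constant.*

Proof: Apply Theorem 2 at each point of the subset. Near that point the value is $c_B(I+B^+\Delta B)^{-1}x_B^0$. □

## 5 Types That Are Not Split

We now show that every type that is not split can express a choice between two alternatives. This will give both a converse to Theorem 2 and a hardness result.

Let $\mathcal S$ not be split. Among the families satisfying (6) for $\mathcal S$ whose diagonal does not vanish identically, choose one with $h$ least. Then $h\ge2$, and no diagonal functional $d_i(\Theta)=v^i\Theta u^i$ is zero, since its index could otherwise be deleted.

Moreover, $d_1,\dots,d_{h-1}$ are linearly independent. A nontrivial relation $\sum_{i<h}\gamma_id_i=0$ could be taken over $\mathbb F$, and replacing $u^i$ by $\gamma_iu^i$ for $i<h$ would give a shorter family. In particular, $h-1\le\dim\mathcal S$.

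Let $\mathcal T$ be the space of $h\times h$ matrices $(v^i\Theta u^j)$ with $\Theta\in\mathcal S$. Its members are lower triangular with trace zero, and their first $h-1$ diagonal entries can be prescribed freely.

For $\Gamma=(\Gamma^1,\dots,\Gamma^{h-1})\in\mathcal T^{h-1}$, consider the following equations in a row vector $w\in\mathbb R^h$:

$$\begin{aligned}
(w\Gamma^k)_j&=0 &&(1\le k\le h-1,\ \ 1\le j\le h,\ \ j\ne k),\\
(w\Gamma^k)_k&=w_{k+1}&&(1\le k\le h-2).
\end{aligned} \tag{12}$$

The *output* of a solution is the pair

$$\alpha=(w\Gamma^{h-1})_{h-1},\qquad \beta=w_h.$$

**Lemma 4** *(i) The output $(0,1)$ occurs for $\Gamma=0$, and the output $(1,0)$ occurs for arbitrarily small $\Gamma$.*

*(ii) For all sufficiently small $\Gamma$, every output has $\beta=0$ or $|\alpha|<|\beta|/3$.*

Proof: (i) For $\Gamma=0$, take $w=(0,\dots,0,1)$.

For the second output, let $t>0$, and take $w_h=0$ and $w_j=t^{j-h}$ for $j<h$. The equations with $j=h$ hold by triangularity. After division by $w_j$, the other equations and the requirement $\alpha=1$ become

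$$\Gamma^k_{jj}+\sum_{j<i<h}t^{i-j}\,\Gamma^k_{ij}=\begin{cases}t&\text{if }j=k,\\0&\text{if }j\ne k,\end{cases}\qquad 1\le j,k\le h-1.$$

For each $k$, the left sides at $t=0$ define a map of $\mathcal T$ onto $\mathbb R^{h-1}$. By stability of surjections there are solutions $\Gamma^k\to0$.

(ii) Let all entries of $\Gamma$ have modulus at most $\delta<1/(3h^2)$. Suppose a solution has $|\alpha|\ge|\beta|/3>0$. Then

$$|(w\Gamma^k)_k|\ge|w_{k+1}|/3\qquad\text{for }k=1,\dots,h-1. \tag{13}$$

We first claim that $|w_1|\ge\dots\ge|w_h|>0$. Suppose this holds from index $k+1$ onward, but $|w_k|<|w_{k+1}|$. Triangularity then gives $|(w\Gamma^k)_k|\le h\delta|w_{k+1}|$, which contradicts (13). The claim follows by downward induction.

Put $\rho_j=|w_{j+1}/w_j|>0$ for $j<h$, and choose $k$ with $\rho_k$ largest. For each $j<h$,

$$\left|\frac{(w\Gamma^k)_j}{w_j}-\Gamma^k_{jj}\right|=\left|\sum_{i>j}\frac{w_i}{w_j}\Gamma^k_{ij}\right|\le h\delta\rho_k. \tag{14}$$

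Also $0=(w\Gamma^k)_h=w_h\Gamma^k_{hh}$, so $\Gamma^k_{hh}=0$. The trace condition therefore gives $\sum_{j<h}\Gamma^k_{jj}=0$. Summing the differences in (14) over $j<h$ and using (12), we obtain

$$|(w\Gamma^k)_k/w_k|\le h^2\delta\rho_k<\rho_k/3.$$

This contradicts (13). □

To turn these equations into linear programs, we specify a matrix $M+\Delta$ by listing the entries of $v(M+\Delta)$ as linear forms in $v$. To *impose* an equation means to list the difference of its two sides with both signs, so that every certificate satisfies it. Each form below is a fixed linear combination of entries of $v$ and of vectors $w\Gamma^k$, where $w$ is a subvector of $v$. Hence the changes $\Delta$ form a space of type $\mathcal S$. Given $M$ and this space, take

$$A=\begin{bmatrix}M\\-M\end{bmatrix},\qquad \Delta A=\begin{bmatrix}\Delta\\-\Delta\end{bmatrix},\qquad b=0,\qquad c=0. \tag{15}$$

The changes $\Delta A$ again have type $\mathcal S$. The vector $y=(1,\dots,1)$ is always dual optimal, with zero reduced costs. So all rows and columns are active exactly when $M+\Delta$ has a positive null vector, and those null vectors are then the interior primal solutions.

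**Theorem 3** *A space $\mathcal S$ is split if, and only if, statement (a) of Theorem 2 implies statement (d) for every linear program over $\mathbb F$ and every space of changes of type $\mathcal S$. If $\mathcal S$ is not split, there is an instance with at most $\dim\mathcal S$ blocks in which (a) holds while (b), (c) and (d) all fail.*

Proof: If $\mathcal S$ is split, use Lemma 1 and Theorem 2.

Otherwise, take $v=w$, impose (12), and list the three further forms $\alpha-\beta$, $\beta-\alpha$ and $\beta$. This uses $h-1\le\dim\mathcal S$ blocks. A certificate would have $\alpha=\beta>0$, which Lemma 4(ii) excludes for small $\Gamma$. So (15) satisfies (a).

Suppose $u(\Gamma)$ is a positive null vector of $M+\Delta$ that is continuous at $\Gamma=0$. Let $u_1,u_2,u_3$ be its coordinates belonging to the three further forms. Multiplying $(M+\Delta)u=0$ by a solution of (12) gives

$$(\alpha-\beta)(u_1-u_2)+\beta u_3=0.$$

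The output $(1,0)$ shows that $u_1=u_2$ along a sequence $\Gamma\to0$, and hence at $\Gamma=0$. The output $(0,1)$ then gives $u_3(0)=0$, contradicting positivity. So (d) fails, and with it (b) and (c). □

If $\mathcal S$ is a line, one block suffices. Thus every matrix $E$ of rank at least two gives a one-parameter counterexample with changes $\theta PEQ$.

## 6 Deciding Invariance

In this section $\mathbb F=\mathbb Q$. For a fixed space $\mathcal S$, let INVARIANCE$(\mathcal S)$ be the following problem. The input is a rational linear program that has an optimal solution, together with rational matrices $P_1,Q_1,\dots,P_K,Q_K$. The question is whether (a) holds for the space (5).

Recursion (8) has few steps, but we must also prevent the numbers from growing from one step to the next. The following finiteness property does that.

**Lemma 5** *If $\mathcal S$ is split over $\mathbb Q$, there are only finitely many subspaces $v\mathcal S$ with $v$ rational.*

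Proof: Let $E_1,\dots,E_d$ be a rational basis of $\mathcal S$, and let $R(v)$ be the matrix with rows $vE_1,\dots,vE_d$. Its row space is $v\mathcal S$. Group the rational vectors $v$ by the position of a chosen nonsingular submatrix of $R(v)$ of maximum order. There are finitely many groups, so it suffices to treat one group $G$.

Call the columns outside the chosen submatrix *free*. For $v\in G$, Cramer's rule gives a basis of $\ker R(v)$ whose members restrict to unit vectors on the free coordinates. Each member $u(v)$ is a rational function of $v$, with the chosen minor as denominator. We show that $u$ takes finitely many values on $G$.

Let $Z$ be one of the finitely many irreducible components of the complex Zariski closure of $G$. Then $G\cap Z$ is Zariski dense in $Z$. Consequently $Z$ is defined over $\mathbb Q$, and $R(v)u(v)=0$ holds on $Z$ wherever the minor is nonzero.

Take a smooth point $v$ of $Z$ that lies in $G$, and a rational tangent vector $v'$ there. Let $u'$ be the derivative of $u$ in the direction $v'$. Then

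$$v\Theta u=0,\qquad v\Theta u'+v'\Theta u=0\qquad\text{for all }\Theta\in\mathcal S.$$

This is (6) with $(v^1,v^2)=(v,v')$ and $(u^1,u^2)=(u',u)$. Since $\mathcal S$ is split, $R(v)u'=0$. The free coordinates of $u'$ vanish, so $u'=0$.

Such points $v$ are dense in $Z$, and the rational tangent vectors span the tangent space at each of them. Thus the differential of $u$ vanishes on $Z$. In characteristic zero this makes the rational function $u$ constant on the irreducible variety $Z$. □

**Theorem 4** *Fix a space $\mathcal S$ with a rational basis. If $\mathcal S$ is split over $\mathbb Q$, then* INVARIANCE$(\mathcal S)$ *is decidable in polynomial time. Otherwise it is coNP-hard.*

Proof: Suppose $\mathcal S$ is split. The optimal partition can be computed in polynomial time [13]. Restrict each $P_k$ to the active rows and each $Q_k$ to the active columns. Let $W_i$ be the rational subspace of rows annihilating $B\mathcal X_i$. By (8), the annihilator of $\mathcal X_{i+1}$ is

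$$\sum_{k=1}^K\operatorname{span}(W_iP_k\mathcal S)\,Q_k.$$

Each $\operatorname{span}(W_iP_k\mathcal S)$ is a sum of subspaces from Lemma 5, so it belongs to a finite list that depends only on $\mathcal S$. Hence the reduced echelon basis of $\mathcal X_{i+1}$ has polynomial size, with a bound independent of $i$. Gaussian elimination therefore computes $\mathcal X$ in polynomial time [14]. The same holds for $\mathcal Y$, since $\mathcal S^T$ is split. By Theorem 2 it remains to test (b), which consists of two linear feasibility problems.

Now suppose $\mathcal S$ is not split. Take a 3SAT formula. We may assume that setting every variable to false does not satisfy it, since this can be checked directly.

For each Boolean variable $i$, take an independent copy of (12), with output $(\alpha_i,\beta_i)$. Represent its positive literal by $\alpha_i$ and its negative literal by $\beta_i$. Let $v$ consist of all the vectors $w$ and one more coordinate $t$. Define $M+\Delta$ as follows:

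- impose every copy of (12), and impose $\alpha_i+\beta_i=t$ for every $i$;
- list the forms $\alpha_i$ and $\beta_i$ for every $i$;
- for each clause, list the sum of its three literals minus $t$.

Every certificate has $t>0$. Indeed $t=\alpha_i+\beta_i\ge0$, and $t=0$ would make every listed form vanish.

For $\Delta=0$, all $\alpha_i$ vanish. The formula has a clause containing only positive literals, and its form equals $-t$. So there is no certificate, and all rows and columns of the unperturbed program (15) are active.

If the formula is satisfiable, use Lemma 4(i) to give true variables the output $(1,0)$ and false variables the output $(0,1)$. With $t=1$ this produces certificates for arbitrarily small changes, so (a) fails.

Conversely, suppose a certificate exists for a change small enough that Lemma 4(ii) applies to every copy. Declare variable $i$ true if $\beta_i=0$, and false otherwise. A false negative literal has value $0$, and a false positive literal has value $\alpha_i<\beta_i/3\le t/3$. Since the literals of each clause sum to at least $t$, each clause contains a true literal.

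Thus (a) holds exactly when the formula is unsatisfiable. The construction takes polynomial time because $\mathcal S$ is fixed. □

Changes in a linear space can have either sign. For one rank-one direction this makes no difference, by Corollary 2.1. For many directions it matters.

**Corollary 4.1** *For rational changes $\sum_k\theta_k\,p_k\otimes q_k$, invariance for all small $\theta\in\mathbb R^K$ is decidable in polynomial time. Deciding invariance for all small $\theta\ge0$ is coNP-hard.*

Proof: The first assertion is Theorem 4 for $\mathcal S=\mathbb R^{1\times1}$.

For the second, replace each copy of (12) in the reduction by one free coordinate $\xi_i$, with outputs $\alpha_i=\theta_i\xi_i$ and $\beta_i=-\theta_i'\xi_i$. Each parameter affects a single row of $M+\Delta$, so it multiplies a rank-one matrix in (15). There is no certificate when all parameters are zero. For non-negative parameters $\alpha_i\beta_i\le0$, so in a certificate one member of each pair vanishes. Both $(1,0)$ and $(0,1)$ occur for arbitrarily small non-negative parameters. The rest of the reduction is unchanged. □

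## 7 Two Examples

The first example shows the recursion at work, and shows that the interior solution must be chosen to fit the space of changes.

**Example 2** Let

$$A=\begin{bmatrix}1&1&1\\1&1&1\\1&-1&0\end{bmatrix},\qquad b=\begin{pmatrix}3\\3\\0\end{pmatrix},\qquad c=(3,\ 1,\ 2).$$

All rows and columns are active, so $B=A$. The interior solutions are $x=(a,a,3-2a)^T$ with $0<a<3/2$, and $y=(a',2-a',1)$ with $0<a'<2$. For a constant $\gamma\ge0$, let $\mathcal L$ be spanned by the following three matrices $p_k\otimes q_k$.

| $k$ | $p_k^T$ | $q_k$ |
|---|---|---|
| 1 | $(1,-1,0)$ | $(1,-1,0)$ |
| 2 | $(1,1,-2)$ | $(1,0,-\gamma)$ |
| 3 | $(1,1,0)$ | $(3,1,2)$ |

Only $p_1$ lies outside the range of $B$, and only $q_2$ lies outside its row space. Every interior solution has $q_1x=0$ and $yp_2=0$. So each direction by itself passes the test of Corollary 2.1.

For simultaneous changes, (11) first gives $\mathcal X_1=\{u:u_1=u_2\}$. Its image under $B$ is the line through $p_3$, which does not contain $p_2$. The next step therefore adds $q_2u=0$, and the recursion stops. On the dual side, $\mathcal Y_1=\{v:vp_2=0\}$, its image is the line through $q_3$, and the next step adds $vp_1=0$. We obtain

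$$\mathcal X=\operatorname{span}\{(\gamma,\gamma,1)^T\},\qquad \mathcal Y=\operatorname{span}\{(1,1,1)\}.$$

If $\gamma>0$, exactly one interior solution satisfies (b), and (10) gives

$$x=\frac{3\,(\gamma,\gamma,1)^T}{(2\gamma+1)(1+2\theta_3)},\qquad y=\frac{(1,1,1)}{1+2\theta_3}.$$

The partition is thus invariant whenever $\theta_3>-1/2$. If $\gamma=0$, then $\mathcal X$ contains no positive vector, and arbitrarily small simultaneous changes destroy the partition.

**Example 3** Enlarge the line of changes in Example 1 to a block of type $\mathcal C$:

$$\min\left\{w_2:\ \begin{pmatrix}\theta_1&1-\theta_2\\ \theta_2&\theta_1\end{pmatrix}w=\begin{pmatrix}1\\0\end{pmatrix}\right\}.$$

The matrix is nonsingular off the circle $\theta_1^2+\theta_2^2=\theta_2$, and there all rows and columns of the canonical form are active. A line through the origin meets this circle in at most one other point. So every direction has a positive range of invariance, for both signs.

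Nevertheless (b) fails. The unperturbed matrix has a one-dimensional range, while $\mathcal Cw=\mathbb R^2$ for $w\ne0$. Hence $w=0$ on $\mathcal X_1$, and no feasible point lies there. Theorem 2 says that the partition is invariant in no neighborhood of the origin. Indeed, the program is infeasible at every point of the circle with $\theta_1\ne0$.

## 8 Concluding Comments

In a split space, local invariance of the optimal partition always has the explanation found in [7]: one interior solution, corrected by one generalized inverse, serves for all small changes. Among block types, the split ones are exactly those for which this is true of every linear program. For rational data they are also exactly those with a polynomial-time invariance test, unless P = NP. Rank alone does not locate the boundary, since a complex coefficient is a tractable type while a real coefficient repeated twice is a hard one.

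Two limitations remain. The results concern the existence of a neighborhood of invariance and do not determine the largest one. Also, Theorem 3 allows up to $\dim\mathcal S$ independent blocks, so it does not classify the spaces that satisfy the criterion when only one block is allowed.
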